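\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
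\DeclareMathOperator{\dn}{dn}
\allowdisplaybreaks

\title{A parity law for the outliers of the real Ginibre ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Large deviation, outliers, real eigenvalues, Ginibre ensemble}
\subjclass[2020]{60B20, 60F10, 60G55}

\begin{document}

\begin{abstract}
A single eigenvalue of an $n\times n$ real Ginibre matrix that is forced far outside the unit disk is real with high probability. We determine how many outliers are real when $k$ eigenvalues are forced beyond radius $t$, for $1\le k\le n$ and bounded $t$ with $t-1\gg\sqrt{\log n/n}$. If $k/(n(t^2-1))\to0$, this number equals $k \bmod 2$ with high probability. If the ratio has a finite positive limit and the parity of $k$ is fixed, the number converges in law to $k\bmod 2$ plus twice a sum of independent Bernoulli variables, with parameters given by elliptic integrals. If the ratio diverges, the number is asymptotic to $1/\pi$ times its logarithm. For fixed $k$ and $t>1$ we also find the polynomial prefactors and the limiting configurations, both outside a disk and in a half-plane.
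\end{abstract}

\maketitle

\section{Introduction and main results}

Let $X$ be an $n\times n$ real Ginibre matrix, so that the entries of $\sqrt nX$ are independent standard real Gaussian variables, and let $\sigma_1,\dots,\sigma_n$ be its eigenvalues. Their empirical distribution tends to the uniform law on the unit disk \cite{Ede97}, and on average about $\sqrt{2n/\pi}$ of them are real \cite{EKS94}. The eigenvalues of largest modulus are typically not real \cite{RS14}. Xu and Zeng showed that the opposite holds in the large deviation regime.

\begin{theorem}[\cite{XZ25}]\label{thm:XZ}
Let $I(t)=\frac12(t^2-2\log t-1)$. For fixed $t>1$,
\[
\P\Big(\max_{\sigma_i\in\R}|\sigma_i|\ge t\Big)=e^{-nI(t)+o(n)},\qquad
\P\Big(\max_{\sigma_i\notin\R}|\sigma_i|\ge t\Big)=e^{-2nI(t)+o(n)}.
\]
\end{theorem}

They relate this to the `Saturn effect' of \cite{RS14}, the real eigenvalues that protrude from the disk in simulations, and they also treat moderate deviations. Byun, Lee and Oh \cite{BLO26} found the rate for one outlier in a general region for the elliptic ensembles, and Han \cite{Han26} studied the spectral radius for sub-Gaussian entries. For several outliers, Garcia \cite[Theorem 4.1]{Gar17} obtained the rate $kI(t)$ for the $k$-th rightmost eigenvalue to be real and larger than $t$, with $k$ fixed. Deviations of order $n$ in the number of eigenvalues outside a disk were considered at leading order in \cite{ATW14}. Kopelevitch \cite{Kop25} described the complex Ginibre ensemble conditioned on such an event.

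Non-real eigenvalues come in conjugate pairs, so Theorem \ref{thm:XZ} gives the same cost \emph{per eigenvalue} on and off the real axis. This suggests a question that exponential rates cannot decide: \emph{if there are $k$ outliers, how many of them are real?} We have not found this question in the literature.

To state the answer, put
\[
\cN_t=\#\{i:|\sigma_i|>t\},\qquad \cR_t=\#\{i:\sigma_i\in\R,\ |\sigma_i|>t\},\qquad \Lambda=n(t^2-1).
\]
We allow $k$ and $t$ to depend on $n$. We cover large and moderate deviations together by assuming
\begin{equation}\label{eq:range}
1\le k\le n,\qquad \sqrt{\log n/n}\ll t-1,\qquad t=O(1).
\end{equation}
Always write $k=2m+\eps$ with $\eps\in\{0,1\}$. On the event $\cN_t=k$, the difference $\cR_t-\eps$ is even and nonnegative. Our first result says that it vanishes with high probability as long as $k\ll\Lambda$.

\begin{theorem}[Parity law]\label{thm:parity}
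Assume \eqref{eq:range}. There is $C>0$ such that, for all sufficiently large $n$ and uniformly in $k$,
\[
\P\big(\cR_t\ne\eps\,\big|\,\cN_t=k\big)\le C\,\frac{k+\sqrt{n\log n}}{\Lambda}.
\]
In particular, for fixed $t>1$ and $k=o(n)$, with conditional probability tending to one there is exactly one real outlier if $k$ is odd, and none if $k$ is even.
\end{theorem}

Thus the first outlier is real, but asking for a second one moves both off the real axis. The next result shows that the condition $k\ll\Lambda$ is sharp and describes what happens beyond it.

\begin{theorem}[Many outliers]\label{thm:many}
Assume \eqref{eq:range} and condition on $\cN_t=k$.
\begin{enumerate}
\item[(i)] Suppose that $\eps$ is fixed and $k/\Lambda\to\alpha\in(0,\infty)$. Let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $\kappa=\sqrt{1-(1+\alpha)^{-2}}$ and $\kappa'=(1+\alpha)^{-1}$, and put $\tau=\pi K'/K$. Then, in distribution and with all moments,
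\begin{equation}\label{eq:law}
\cR_t\longrightarrow\eps+2\sum_{j\ge1,\ j+\eps\text{ odd}}B_j,\qquad \P(B_j=1)=\frac1{\cosh(j\tau)},
\end{equation}
where the $B_j$ are independent Bernoulli variables.
\item[(ii)] If $k/\Lambda\to\infty$, then $\cR_t/\log(k/\Lambda)\to1/\pi$ in $L^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
By the Fourier series of the Jacobi function $\dn$ at $0$ and $K$, the limit in \eqref{eq:law} has mean $(1-(-1)^\eps\kappa')K/\pi$. For fixed $t>1$, case (ii) cannot occur, so $\cR_t$ is tight uniformly in $k$. Taking $k=n$, a real Ginibre matrix conditioned to have no eigenvalue in $\{|z|\le t\}$ has a tight number of real eigenvalues, with different limit laws along even and odd $n$.
\end{remark}

Finally, for fixed $k$ and $t$ we give the probability of each possible number of real outliers and the shape of the configuration. In this regime we also treat the rightmost eigenvalues. Let $\cN'_t=\#\{i:\Re\sigma_i>t\}$, and let $\cR'_t$ be the number of real eigenvalues larger than $t$.

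\begin{theorem}[Finitely many outliers]\label{thm:fixed}
Fix $t>1$, $k\ge1$ and $0\le L\le k$ with $L\equiv k\pmod 2$. There are constants $c,c'>0$, depending on $k,L,t$, such that
\begin{align}
\P(\cN_t=k,\ \cR_t=L)&=(c+o(1))\,n^{-(k+\eps+L(L-1))/4}\,e^{-knI(t)},\label{eq:disk}\\
\P(\cN'_t=k,\ \cR'_t=L)&=(c'+o(1))\,n^{-(k^2+L^2)/4}\,e^{-knI(t)}.\label{eq:half}
\end{align}
Given $\cN_t=k$, the outliers divided by $t$ converge in law to the eigenvalues $\zeta_1,\dots,\zeta_k$ of a random orthogonal matrix. Its density is proportional to $\prod_{i<j}(1-t^{-2}\zeta_i\zeta_j)^{-1}$ with respect to Haar measure on $SO(k)$ for even $k$, and on $O(k)$ for odd $k$.

Given $\cN'_t=k$, the $k$ rightmost eigenvalues have real parts $t+O_\P(1/n)$. Their positive imaginary parts, multiplied by $\sqrt n$, converge in law to $m$ points with joint density proportional to
\begin{equation}\label{eq:imag}
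\prod_{i<j}(y_i^2-y_j^2)^2\prod_{j=1}^m y_j^{1+2\eps}\erfc(\sqrt2y_j)\,e^{(1+t^{-2})y_j^2},\qquad y_j>0.
\end{equation}
\end{theorem}

So if the system $\dot x=(X-t)x$ is conditioned to have a fixed number $k$ of unstable modes, then with high probability all of them oscillate, apart from one when $k$ is odd.

We start from the Pfaffian formula of \cite{Sin07} and the polynomials of \cite{FN07}, which also underlie the determinant for the total number of real eigenvalues in \cite{KPT16}. We count sets of outliers with a sign, in the spirit of the spin variables of \cite{TZ23}. This leads to a mixture over index sets that concentrates near the top indices, as in the complex case \cite{Kop25}. Here each term is the determinant of a nonsymmetric matrix that approximates the finite Hilbert transform, an operator with no bounded inverse on $L^2$. The main new step is a maximum principle for this matrix (Lemma \ref{lem:H}). It controls the inverse and selects the boundary condition in the limit. We then diagonalize the limit by an elliptic parametrization of the kind used for the $O(n)$ matrix model \cite{EK95}.

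\medskip
\noindent\emph{Conventions and notations:} We write $f_n\ll g_n$ if $f_n/g_n\to0$, and $n$ is always large. Constants $c,C>0$ may vary between occurrences. In Section 2 they depend only on the upper bound for $t$. An error $O(n^{-\infty})$ is $O(n^{-D})$ for every $D$, uniformly in $k$. We write $x\cdot y$ for the Euclidean scalar product, $\mathbf 1_a$ for a coordinate vector, and $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$.

\section{Proof of Theorem \ref{thm:parity}}

Assume \eqref{eq:range} and set
\[
r=t\sqrt n,\qquad N=n-k,\qquad \ell=\sqrt{n\log n},\qquad s_a=\frac{r^2-a}{\Lambda}=1+\frac{n-a}{\Lambda}.
\]
Then $r\ll\ell\ll\Lambda$, and both $e^{-nI(t)}$ and $t^{-\ell}$ are $O(n^{-\infty})$. The theorem will follow from Proposition \ref{prop:moments}, which expresses the conditional moments of $\cR_t$ through a matrix that we now introduce.

\subsection{A discrete Hilbert transform}
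For $y>0$ let
\begin{equation}\label{eq:W}
W(y)=e^{2y^2}\erfc(\sqrt2y)=\frac{2y}\pi\int_0^\infty\frac{e^{-2v^2}}{y^2+v^2}\,\dd v<\min\Big\{1,\frac1{\sqrt{2\pi}\,y}\Big\}.
\end{equation}
For odd integers $l$ and for $0\le a\le n$ define
\[
\varphi(l)=\int_0^\pi W(r\sin\theta)\sin(l\theta)\,\dd\theta,\qquad
d_a=\frac{\sqrt{2\pi}}r\int_0^\infty\Big(1+\frac v{r^2}\Big)^ae^{-v}\,\dd v .
\]
The sequence $d_a$ increases, and
\begin{equation}\label{eq:d}
2\varphi(1)<\sqrt{2\pi}/r\le d_a\le\sqrt{2\pi}\,r/\Lambda=o(1).
\end{equation}
Substitute $v=r\sinh u$ in \eqref{eq:W} and use the identity
\[
\frac{\cosh u\sin\theta}{\sinh^2u+\sin^2\theta}=2\sum_{l>0\text{ odd}}e^{-lu}\sin(l\theta).
\]
This gives $\varphi(l)=2\int_0^\infty\exp(-2r^2\sinh^2u-lu)\,\dd u$ for odd $l>0$. Hence $\varphi$ is strictly decreasing on the positive odd integers, and there
\begin{equation}\label{eq:phi}
\frac c{l+r}\le\varphi(l)\le\frac2l,\qquad l\varphi(l)\to2\quad\text{as }l/r\to\infty.
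\end{equation}
For a set $U\subset\{0,\dots,n-1\}$ of integers of the same parity, let $H_U$ be the matrix
\[
H_{ab}=d_a\delta_{ab}+\varphi(a-b-1),\qquad a,b\in U.
\]

\begin{lemma}\label{lem:H}
For every such $U$ the following hold.
\begin{enumerate}
\item[(a)] We have $x\cdot H_Ux\ge|x|^2/r$ for $x\in\R^U$. In particular $\det H_U>0$ and $\|H_U^{-1}\|\le r$. For $a\in U$,
\[
c/r\le(H_U^{-1})_{aa}=\det H_{U\setminus\{a\}}/\det H_U\le r.
\]
\item[(b)] If $f\in\R^U$ is nonnegative and nondecreasing, then $h=H_U^{-1}f$ is nonnegative and
\begin{equation}\label{eq:l1}
\sum_{b\in U}\frac{h_b}{n-b+r}\le C\max f.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\hat x(\theta)=\sum_ax_ae^{\ii a\theta}$. Then $\int_0^\pi|\hat x|^2=\pi|x|^2$ and
\[
\sum_{a,b}y_a\varphi(a-b-1)x_b=\int_0^\pi W(r\sin\theta)\Im\big(e^{-\ii\theta}\hat y(\theta)\overline{\hat x(\theta)}\big)\,\dd\theta .
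\]
By \eqref{eq:W} and \eqref{eq:d}, $\|H_U\|\le C$. For $y=x$ the integral is at least $-\sqrt{2\pi}|x|^2/(2r)$, so \eqref{eq:d} gives the first claim. For $x=H_U^{-1}\mathbf 1_a$ we have $x_a=x\cdot H_Ux\ge|x|^2/r$ and $|x|\ge c$, which gives the last one.

(b) The entries of $H_U$ are positive below the diagonal and negative above it, and $H_{aa}=d_a-\varphi(1)>\varphi(1)$. Since $\varphi$ decreases, consecutive elements $a'<a$ of $U$ satisfy
\begin{equation}\label{eq:rows}
H_{a'b}>H_{ab}\qquad\text{for all }b\in U\setminus\{a\}.
\end{equation}
By continuity we may assume that $f>0$. By (a), the vector $h(\gamma)=(H_U+\gamma)^{-1}f$ is nonzero and continuous in $\gamma\ge0$. It is positive for large $\gamma$. If it is not positive at $\gamma=0$, there are $\gamma\ge0$ and $a\in U$ with $h(\gamma)\ge0$ and $h_a(\gamma)=0$. If $a=\min U$, then $f_a=\sum_{b>a}H_{ab}h_b(\gamma)\le0$, which is false. Otherwise $a$ has a predecessor $a'$, and \eqref{eq:rows} gives
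\[
f_{a'}-f_a=\gamma h_{a'}(\gamma)+\sum_{b\ne a}(H_{a'b}-H_{ab})h_b(\gamma)>0,
\]
which is also false. So $h\ge0$. By \eqref{eq:phi}, the $b$-th entry in the last row of $H_U$ is at least $c/(n-b+r)$. The last equation of the system $H_Uh=f$ now gives \eqref{eq:l1}.
\end{proof}

For $x>0$ and $0\le a\le n$ define
\[
e_x(a)=\Big(1+\frac x\Lambda\Big)^a\exp\Big(-\frac{r^2}2\Big[\Big(1+\frac x\Lambda\Big)^2-1\Big]\Big),\qquad p_a=\int_0^\infty e_x(a)\,\dd x.
\]
The vector $e_x$ is positive and increasing. Since $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$, uniformly in $a$ we have
\begin{equation}\label{eq:e}
e^{-s_ax-r^2x^2/\Lambda^2}\le e_x(a)\le e^{-s_ax},\qquad 1-o(1)\le s_ap_a\le1.
\end{equation}

Let $J_\eps=\{0\le a\le n-2:a\equiv n-\eps \pmod 2\}$. For $S\subset J_\eps$ with $|S|=m$, put $\hat S=S$ if $\eps=0$ and $\hat S=S\cup\{n-1\}$ if $\eps=1$. Restrict all vectors to $\hat S$ and set
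\[
h_x=H_{\hat S}^{-1}e_x,\qquad
\tilde h_x=\begin{cases}h_x,&\eps=0,\\[2pt] h_x-\dfrac{p\cdot h_x}{p\cdot h_*}\,h_*,&\eps=1,\quad\text{where }h_*=H_{\hat S}^{-1}\mathbf 1_{n-1}.\end{cases}
\]
Lemma \ref{lem:H}(b) shows that $h_x$ and $h_*$ are nonnegative, so $p\cdot h_*>0$. Finally, define
\[
T_S=\frac2\Lambda\int_0^\infty\tilde h_xe_x^{\mathsf T}\,\dd x,\qquad
\cK_S(x,y)=\frac2\Lambda\,\tilde h_x\cdot e_y,\qquad \cK^0_S(x,y)=\frac2\Lambda\,h_x\cdot e_y,
\]
so that
\begin{equation}\label{eq:trace}
\Tr T_S^j=\int_{(0,\infty)^j}\cK_S(x_1,x_2)\cdots\cK_S(x_j,x_1)\,\dd x_1\cdots\dd x_j .
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $\eta_S=(n-\min\hat S+r)/\Lambda$. Then
\begin{gather}
|\cK_S(x,y)|+\cK^0_S(x,y)\le Ce^{-x-y/2}\min\{1/y,\eta_S\},\label{eq:Kbound}\\
|\Tr T_S^j|\le C^j\log(1+\eta_S),\qquad \Big|\Tr T_S-\int_0^\infty\cK_S^0(x,x)\,\dd x\Big|\le C.\label{eq:Tbound}
\end{gather}
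\end{lemma}

\begin{proof}
We have $(n-b+r)/\Lambda\le\min\{s_b,\eta_S\}$ for $b\in\hat S$. So \eqref{eq:l1} gives, for every vector $g\ge0$,
\[
\frac2\Lambda\,h_x\cdot g\le Ce^{-x}\max_{b\in\hat S}\big(\min\{s_b,\eta_S\}\,g_b\big).
\]
Taking $g=e_y$ proves \eqref{eq:Kbound} for $\cK^0_S$. Taking $g=p$ gives
\[
\int_0^\infty\cK_S^0(x,y)\,\dd y=\frac2\Lambda\,p\cdot h_x\le Ce^{-x}\min\{1,\eta_S\}.
\]
If $\eps=1$, then $\cK_S^0-\cK_S$ is this last quantity multiplied by $(h_*\cdot e_y)/(h_*\cdot p)$. That ratio is a probability density in $y$, and it is at most
\[
\max_{b\in\hat S} e_y(b)/p_b\le Ce^{-y/2}\min\{1/y,1+\eta_S\}.
\]
This proves \eqref{eq:Kbound}, the second bound in \eqref{eq:Tbound}, and $\sup_x\int|\cK_S(x,y)|\,\dd y\le C$. In \eqref{eq:trace}, bound the last factor by $Ce^{-x_1/2}\min\{1/x_1,\eta_S\}$ and integrate over $x_j,x_{j-1},\dots,x_1$ in this order. The first bound in \eqref{eq:Tbound} follows.
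\end{proof}

Call $S$ \emph{regular} if
\[
J_\eps\cap[N+\ell,n)\subset S\subset(N-\ell,n).
\]
Let $\mathfrak e_j(T)$ be the coefficient of $v^j$ in $\det(1+vT)$. It is a fixed polynomial in $\Tr T,\dots,\Tr T^j$.

\begin{proposition}\label{prop:moments}
There is a probability measure $\mathsf P$ on the regular sets $S\subset J_\eps$ of size $m$ such that, for each fixed $j\ge1$ and with $B=(\cR_t-\eps)/2$,
\[
\E\Big[\binom Bj\,\Big|\,\cN_t=k\Big]=\sum_S\mathsf P(S)\,\mathfrak e_j(T_S)+O(n^{-\infty}).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:parity}]
A regular set has $\eta_S\le(k+\ell+r)/\Lambda$. Apply Markov's inequality, Proposition \ref{prop:moments} with $j=1$, and \eqref{eq:Tbound}.
\end{proof}

\subsection{A signed counting formula}
A \emph{configuration} $A$ of size $k$ is an unordered set of $L$ real points $x_i$ and $M$ pairs $z_j,\bar z_j$, where $\Im z_j>0$ and $L+2M=k$. On such configurations define
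\[
\nu_k(\dd A)=2^M|\Delta(A)|\prod_{\lambda\in A}e^{-|\lambda|^2/2}\prod_{j=1}^MW(\Im z_j)\prod_{i=1}^L\dd x_i\prod_{j=1}^M\dd^2z_j .
\]
By \cite{LS91,Ede97}, the spectrum of $G_n=\sqrt nX$ has law $\nu_n/Z_n$, where $Z_n=2^{n(n+1)/4}\prod_{j=1}^n\Gamma(j/2)$.

Let $\psi$ be a bounded real function with $\psi(\bar z)=\psi(z)$. For real polynomials $f,g$ put $F=fe^{-z^2/2}$, $G=ge^{-z^2/2}$, $[f]_\psi=\int_\R F\psi$, and
\begin{align*}
\langle f,g\rangle_\psi={}&\iint_{\R^2}\sgn(y-x)F(x)G(y)\psi(x)\psi(y)\,\dd x\,\dd y\\
&+4\int_{\Im z>0}\Im\big(\overline{F(z)}G(z)\big)\erfc(\sqrt2\Im z)\,\psi(z)^2\,\dd^2z .
\end{align*}
We use de Bruijn's formula as in \cite{Sin07}. For any real polynomials $f_1,\dots,f_k$,
\begin{equation}\label{eq:pf}
\int\frac{\det[f_i(\lambda_j)]}{\Delta(\lambda)}\prod_{j=1}^k\psi(\lambda_j)\,\nu_k(\dd\lambda)=\Pf\big[\langle f_i,f_j\rangle_\psi\big],
\end{equation}
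where for odd $k$ the matrix is bordered by the last column $([f_i]_\psi)_i$. To see this, order the points as $x_1<\dots<x_L,\bar z_1,z_1,\dots$, so that $\Delta=\ii^M|\Delta|$. De Bruijn's identities integrate out the real points and the pairs, and the sum over $L$ is the expansion of the Pfaffian of a sum of two matrices.

Let $F_a=z^ae^{-z^2/2}$ and $q_a=z^{a+1}-az^{a-1}$, so that $q_ae^{-z^2/2}=-F_a'$. Let $\Omega=\{|z|>r,\ \Im z>0\}$. We claim that for $a\equiv b\pmod2$,
\begin{equation}\label{eq:stokes}
-4\int_\Omega\Im\big(\overline{F_b}F_a'\big)\erfc(\sqrt2\Im z)\,\dd^2z
=2r^{a+b+1}e^{-r^2}H_{ab}-4\int_r^\infty F_aF_b\,\dd x.
\end{equation}
Indeed, $\overline{F_b}F_a'=\partial_z(\overline{F_b}F_a)$ and $\partial_z\erfc(\sqrt2\Im z)=\ii\sqrt{2/\pi}\,e^{-2(\Im z)^2}$. Integration by parts produces three terms. The area term is
\[
4\sqrt{2/\pi}\,\Re\int_\Omega\bar z^bz^ae^{-|z|^2}\dd^2z=2\sqrt{2\pi}\,\Gamma(a+1,r^2)\,\delta_{ab}=2r^{2a+1}e^{-r^2}d_a\delta_{ab}.
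\]
The semicircle contributes $2r^{a+b+1}e^{-r^2}\varphi(a-b-1)$, and the real half-lines contribute $-4\int_r^\infty F_aF_b$. This proves \eqref{eq:stokes}. The same computation with $r=0$ recovers the relation of \cite{FN07},
\begin{equation}\label{eq:skew}
\langle z^b,q_a\rangle_1=2\sqrt{2\pi}\,a!\,\delta_{ab},\qquad a\equiv b\pmod 2.
\end{equation}

For a configuration $A$ contained in the spectrum of $G_n$, let $\sgn(A)$ be the sign of the real number $\prod(1-\lambda'/\lambda)$. Here $\lambda$ runs over $A$ and $\lambda'$ over the other eigenvalues. For bounded $f$ put
\[
\cE_k[f]=\E\sum_A\sgn(A)f(A),
\]
where the sum is over those $A$ that have size $k$ and lie in $\{|z|>r\}$. On the event $\cN_t=k$ there is exactly one term, and its sign is positive. Factoring the Vandermonde determinant gives
\begin{equation}\label{eq:signed}
\cE_k[f]=\frac{Z_N}{Z_n}\int_{A\subset\{|z|>r\}}f(A)\,D_N(A)\prod_{\lambda\in A}|\lambda|^N\,\nu_k(\dd A),\qquad D_N(A)=\E\prod_{\lambda\in A}\det\Big(1-\frac{G_N}\lambda\Big).
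\end{equation}

\begin{lemma}\label{lem:exact}
Write the number of real points of $A$ as $\eps+2B(A)$. Then
\[
\cE_k\big[(1+v)^B\big]=\sum_{S\subset J_\eps,\ |S|=m}Q(S)\det(1+vT_S),\qquad Q(S)=(w_*\,p\cdot h_*)^\eps\,\det H_{\hat S}\prod_{a\in S}w_a>0,
\]
where the first factor of $Q(S)$ is absent for $\eps=0$, and
\[
w_a=\frac{r^{2a+1}e^{-r^2}}{\sqrt{2\pi}\,a!},\qquad w_*=\frac{2r^ne^{-r^2/2}}{2^{n/2}\,\Gamma(n/2)\,\Lambda}.
\]
\end{lemma}

\begin{proof}
Take the following monic basis of the polynomials of degree less than $n$, in order of degree: the constant $1$ if $N$ is odd, then the couples $z^a,q_a$ for $a\in J_\eps$, and then $z^{n-1}$ if $\eps=1$. Let $\mathcal B_S$ consist of the couples with $a\in S$, followed by $z^{n-1}$ if $\eps=1$. We first show that
\begin{equation}\label{eq:charpoly}
\Delta(\lambda)\,\E\prod_{j=1}^k\det(\lambda_j-G_N)=\frac{Z_{n-\eps}}{Z_N}\sum_{|S|=m}\frac{\det[f(\lambda_j)]_{f\in\mathcal B_S,\,j\le k}}{\prod_{a\in S}(2\sqrt{2\pi}\,a!)} .
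\end{equation}
The left side equals $Z_N^{-1}\int\Delta(A',\lambda)\Delta(A')^{-1}\nu_N(\dd A')$. Write $\Delta(A',\lambda)$ as a determinant in our basis, expand it along the $k$ columns belonging to $\lambda$, and apply \eqref{eq:pf} to the complementary minors. Polynomials of the same parity are skew-orthogonal, and $[f]_1=0$ for every basis element $f\ne1$ when $N$ is odd. By \eqref{eq:skew}, a complementary Pfaffian therefore vanishes unless its rows form a union of couples, together with $1$ if $N$ is odd. Moving a couple does not change signs, and the Pfaffian of the first $n-\eps$ basis elements is $Z_{n-\eps}$. This proves \eqref{eq:charpoly}.

Now let $1+v=\xi^2$ with $\xi>0$. Take $\psi=0$ on $\{|z|\le r\}$. Outside this disk, take $\psi=1$ off the real axis and $\psi(x)=\xi\sgn(x)^N$ on it. By \eqref{eq:pf}, \eqref{eq:signed} and \eqref{eq:charpoly},
\[
\xi^\eps\,\cE_k\big[(1+v)^B\big]=\frac{Z_{n-\eps}}{Z_n}\sum_{|S|=m}\frac{\Pf[\langle f,g\rangle_\psi]_{f,g\in\mathcal B_S}}{\prod_{a\in S}(2\sqrt{2\pi}\,a!)} .
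\]
Polynomials of the same parity are still skew-orthogonal. For $a,b\equiv N \pmod 2$, the function $\psi F_b$ is even on $\R$ and $\psi F_a'$ is odd. Hence $[q_a]_\psi=0$, and the double integral in $\langle z^b,q_a\rangle_\psi$ equals $4\xi^2\int_r^\infty F_aF_b$. With \eqref{eq:stokes} this gives
\[
\langle z^b,q_a\rangle_\psi=2r^{a+b+1}e^{-r^2}\Big(H_{ab}+\frac{2v}\Lambda\int_0^\infty e_x(a)e_x(b)\,\dd x\Big),\qquad
[z^b]_\psi=\frac{2\xi r^{b+1}e^{-r^2/2}}\Lambda\,p_b .
\]
The Pfaffian thus reduces to a determinant with columns $b\in\hat S$ and rows $a\in S$, and with the extra last row $([z^b]_\psi)_b$ if $\eps=1$. The row and column factors combine with the constants to give $(\xi w_*)^\eps\prod_{a\in S}w_a$. For $\eps=0$ the remaining matrix is $H_S(1+vT_S)$.

For $\eps=1$, let $\tilde H$ be $H_{\hat S}$ with its last row replaced by $p$. Then $\det\tilde H=(p\cdot h_*)\det H_{\hat S}$. The vector $\tilde H\tilde h_x$ agrees with $e_x$ on $S$ and has last entry zero. So the remaining matrix is $\tilde H(1+vT_S)$, and the lemma follows.
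\end{proof}

\subsection{Proof of Proposition \ref{prop:moments}}
We first remove the signs. Write $\cE_k=\cE_k[1]=\sum_SQ(S)$ and $Q_0(S)=\det H_S\prod_{a\in S}w_a$. Stirling's formula gives $w_*=n^{O(1)}e^{-nI(t)}$ and $w_{n-2}=n^{O(1)}e^{-2nI(t)}$. Also $w_{a+1}/w_a\ge t^2$ for $a<n$. By Lemma \ref{lem:H} and \eqref{eq:e}, we have $c/r\le p\cdot h_*\le r\sqrt n$. Therefore
\begin{equation}\label{eq:Q}
Q(S)=n^{O(1)}e^{-\eps nI(t)}Q_0(S),\qquad Q_0(S\cup\{a\})=n^{O(1)}w_aQ_0(S)\quad(a\in J_\eps\setminus S),
\end{equation}
where the estimates are two-sided and uniform in $S$.

The matrix $H_{S+1}$ is obtained from $H_S$ by increasing the diagonal entries. All principal minors stay positive during this change, because the symmetric part stays positive definite. Hence $Q_0(S+1)\ge Q_0(S)$. The map $S\mapsto S+1$ is injective from subsets of $J_1$ to subsets of $J_0$. The map $S\mapsto(S\setminus\{\max S\})+1$ is at most $n$-to-one from nonempty subsets of $J_0$ to subsets of $J_1$. Use the first map for even $k$ and the second for odd $k$. Then \eqref{eq:Q} gives
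\begin{equation}\label{eq:ratio}
\cE_{k+1}\le n^Ce^{-nI(t)}\cE_k,\qquad 1\le k<n.
\end{equation}

Let $A_t$ be the set of eigenvalues of $G_n$ in $\{|z|>r\}$. Since $\binom jk\le n^{j-k}$, for $|f|\le1$ we have
\begin{equation}\label{eq:unsign}
\big|\cE_k[f]-\E[f(A_t);\cN_t=k]\big|\le\sum_{j>k}n^{j-k}\,\P(\cN_t=j).
\end{equation}
Taking $f=1$ and using \eqref{eq:ratio}, downward induction from $j=n$ shows that $\P(\cN_t=j)\le2\cE_j$ for all $j\ge1$. Consequently
\begin{equation}\label{eq:error}
\sum_{j>k}n^{j-k}\,\P(\cN_t=j)\le n^Ce^{-nI(t)}\cE_k=O(n^{-\infty})\,\cE_k .
\end{equation}
By Lemma \ref{lem:exact}, the conditional expectation of $\binom Bj$ is thus $\cE_k^{-1}\sum_SQ(S)\mathfrak e_j(T_S)+O(n^{-\infty})$.

It remains to discard the sets that are not regular. The set $J_\eps\cap[N,n)$ has exactly $m$ elements. So if $S$ is not regular, there are $a\in S$ and $a'\in J_\eps\setminus S$ with $a'-a\ge\ell$. By \eqref{eq:Q}, replacing $a$ by $a'$ multiplies $Q(S)$ by at least $n^{-C}t^{2\ell}$. Each set arises in this way from at most $n^2$ others. Hence the sets that are not regular have total weight at most $n^Ct^{-2\ell}\cE_k=O(n^{-\infty})\cE_k$. By \eqref{eq:Tbound}, $\mathfrak e_j(T_S)=O((\log n)^j)$ for every $S$. The proposition follows with $\mathsf P$ proportional to $Q$ on the regular sets. \qed

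\section{Proofs of Theorems \ref{thm:many} and \ref{thm:fixed}}

\subsection{Proof of Theorem \ref{thm:many}}
Let $S=S_n$ be an arbitrary sequence of regular sets. By Proposition \ref{prop:moments}, it suffices to find asymptotics for $\Tr T_S^j$ that do not depend on this sequence. We begin with two tools used in both parts.

\smallskip
\emph{The continuum limit of $H$.} Given a scale $\varrho=\varrho_n\in(0,1]$ and $h\in\R^{\hat S}$, put
\[
\mu[h]=\frac{2\varrho}\Lambda\sum_{b\in\hat S}h_b\,\delta_{\varrho s_b}.
\]
Fix $\vartheta\in C_c^\infty(0,\infty)$ and let $\Theta(s)=\int_0^\infty(\vartheta(s-u)-\vartheta(s+u))\,\dd u/u$. Suppose that $\hat S$ contains every integer $a\equiv N\pmod 2$ with $\varrho s_a\in\operatorname{supp}\vartheta$. Then, uniformly in $b\in\hat S$,
\begin{align*}
\sum_{a\in\hat S}\vartheta(\varrho s_a)H_{ab}
&=d_b\vartheta(\varrho s_b)+\sum_{l>0\text{ odd}}\varphi(l)\Big[\vartheta\Big(\varrho s_{b+1}-\frac{\varrho l}\Lambda\Big)-\vartheta\Big(\varrho s_{b+1}+\frac{\varrho l}\Lambda\Big)\Big]\\
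&=\Theta(\varrho s_b)+\frac{o(1)}{1+\varrho s_b}.
\end{align*}
Here we used \eqref{eq:d}, \eqref{eq:phi} and $r\ll\Lambda/\varrho$ to replace $\varphi(l)$ by $2/l$, which leaves a Riemann sum for $\Theta$. The factor $(1+\varrho s_b)^{-1}$ appears because, for large $\varrho s_b$, only terms with $\varrho l/\Lambda$ comparable to $\varrho s_b$ contribute. Thus, if $h\ge0$ and $\int(1+s)^{-1}\dd\mu[h]$ is bounded,
\begin{equation}\label{eq:weak}
\int\Theta\,\dd\mu[h]=\frac{2\varrho}\Lambda\sum_{a\in\hat S}\vartheta(\varrho s_a)(H_{\hat S}h)_a+o(1).
\end{equation}
For a finite measure $\mu$ with Cauchy transform $g(w)=\int(s-w)^{-1}\mu(\dd s)$, let $\cH\mu$ be the mean boundary value $\frac12(g(s+\ii0)+g(s-\ii0))$, taken as a distribution. Its value on $\vartheta$ is $\int\Theta\,\dd\mu$.

\smallskip
\emph{Removing singularities.} Suppose that $g$ is holomorphic off the real axis, is locally $O(1/|\Im w|)$, and has mean boundary value zero on an open interval. Multiply $g$ by a square root that changes sign across the interval. The product $u$ has equal boundary values from both sides, so it extends holomorphically across the interval \cite[Section 3.1]{Hor90}. Moreover, if $u$ is holomorphic in a punctured neighborhood of $0$ or $\infty$, then near that point
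\begin{equation}\label{eq:growth}
|u(w)|\le C|w|^{\gamma+1}/|\Im w|\qquad\text{implies}\qquad|u(w)|\le C'|w|^\gamma .
\end{equation}
This follows by averaging the subharmonic function $|u|^{1/2}$ over the disk of radius $|w|/2$ around $w$.

\begin{proof}[Proof of (i)]
\emph{Step 1: the limiting kernel.} Let $\beta=1+\alpha$ and $\varrho=1$. Suppose that a finite signed measure $\mu$ on $[1,\beta]$ satisfies $\cH\mu=0$ on $(1,\beta)$. Apply \eqref{eq:growth} with $\gamma=-1/2$ at both endpoints. It shows that $g(w)\sqrt{(w-1)(w-\beta)}$ is entire, and this function is bounded at infinity. So $\mu$ is a multiple of the arcsine law $\omega$ on $[1,\beta]$. It follows that at most one finite signed measure $\mu^x$ on $[1,\beta]$ satisfies
\begin{equation}\label{eq:limit}
\cH\mu^x=e^{-xs}\ \text{ on }(1,\beta),\qquad
\begin{cases}\int(s-1)^{-1}\,|\mu^x|(\dd s)<\infty,&\eps=0,\\ \int s^{-1}\,\mu^x(\dd s)=0,&\eps=1.\end{cases}
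\end{equation}

The measures $\mu[h_x]$ are positive and supported in $[1,\beta+o(1)]$. By \eqref{eq:l1},
\[
\int(s-1+r/\Lambda)^{-1}\,\dd\mu[h_x]\le C.
\]
By \eqref{eq:e}, \eqref{eq:weak} and Fatou's lemma, every weak limit point solves \eqref{eq:limit} with the first side condition. So $\mu[h_x]$ converges. If $\eps=1$, apply \eqref{eq:weak} also to the multiple of $h_*$ for which the measure has mass one. These probability measures converge to $\omega$. Since $s_bp_b\to1$ uniformly, we conclude that $\mu[\tilde h_x]\to\mu^x$ for both values of $\eps$. Therefore
\[
\cK_S(x,y)\to\cK(x,y):=\int e^{-ys}\mu^x(\dd s).
\]
By \eqref{eq:Kbound}, we may pass to the limit in \eqref{eq:trace}.

\smallskip
\emph{Step 2: diagonalization.} We use Jacobi functions of modulus $\kappa$. The map $s(u)=\beta\dn u$ sends the cylinder $\{0<\Im u<2K'\}/2K\mathbb Z$ conformally onto the Riemann sphere minus $[1,\beta]\cup[-\beta,-1]$. It is even, maps $[0,K]$ decreasingly onto $[1,\beta]$, and satisfies
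\[
s(u+2\ii K')=-s(u),\qquad s(\ii K')=\infty,\qquad s(K+\ii K')=0.
\]
Let $\chi(u)=\sn u$ if $\eps=0$, and $\chi(u)=\sn u\cn u/\dn u$ if $\eps=1$. Then $\chi$ is odd, has period $2\ii K'$, and satisfies $\chi(u+2K)=-(-1)^\eps\chi(u)$. Below, $j$ runs over the positive integers with $j+\eps$ odd. The functions
\[
f_j(u)=\frac{\sin(\pi ju/2K)}{\chi(u)}
\]
are even, $2K$-periodic, and holomorphic for $|\Im u|<2K'$. They vanish at $\pm\ii K'$, and also at $K\pm\ii K'$ if $\eps=1$.

Define $g_j$ by $g_j(s(u))=f_j(u-2\ii K')$ on the cylinder. Since $f_j$ is even and periodic, $g_j$ extends holomorphically across $[-\beta,-1]$, and
\begin{equation}\label{eq:reflect}
g_j(-s(u))=f_j(u),\qquad u\in\R .
\end{equation}
It vanishes at infinity and has at most inverse square root singularities at $1$ and $\beta$. For $0<u<K$ its boundary values are
\[
g_j(s(u)\pm\ii0)=f_j(u\pm2\ii K')=\cosh(j\tau)f_j(u)\pm\ii\sinh(j\tau)\frac{\cos(\pi ju/2K)}{\chi(u)} .
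\]
So $g_j$ is the Cauchy transform of the measure
\[
\mu_j(\dd s)=\sinh(j\tau)\frac{\cos(\pi ju/2K)}{\pi\chi(u)}\,\dd s,\qquad\text{and}\qquad\cH\mu_j=\cosh(j\tau)f_j .
\]
Since $|\dd s|=\beta\kappa^2\sn u\cn u\,\dd u$, the total variation of $\mu_j$ is at most $C\cosh(j\tau)$. If $\eps=0$, then $s-1\ge c\cn^2u$ and $|\cos(\pi ju/2K)|\le Cj\cn u$, so $\int(s-1)^{-1}\dd|\mu_j|\le Cj\cosh(j\tau)$. If $\eps=1$, then $\int s^{-1}\dd\mu_j=g_j(0)=0$.

The sine series of the smooth function $\chi(u)e^{-xs(u)}$ gives
\[
e^{-xs(u)}=\sum_jb_j(x)f_j(u),\qquad|b_j(x)|\le Cj^{-3}e^{-x/2}.
\]
The series converges uniformly because $|f_j|\le Cj$ on $\R$. Hence $\sum_jb_j(x)\mu_j/\cosh(j\tau)$ solves \eqref{eq:limit}, and so it equals $\mu^x$. With $\hat\mu_j(y)=\int e^{-ys}\dd\mu_j$, we get
\[
\cK(x,y)=\sum_j\frac{b_j(x)\hat\mu_j(y)}{\cosh(j\tau)} .
\]
By \eqref{eq:reflect}, $\int_0^\infty\hat\mu_j(y)e^{-ys(u)}\dd y=g_j(-s(u))=f_j(u)$. Multiplying by $\chi$ and comparing sine coefficients gives $\int_0^\infty\hat\mu_j(y)b_i(y)\,\dd y=\delta_{ij}$. Thus, for every fixed $l\ge1$,
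\[
\Tr T_S^l\to\sum_j\cosh(j\tau)^{-l}.
\]
By Proposition \ref{prop:moments}, the binomial moments of $B$ converge to the Taylor coefficients of
\[
\prod_j\Big(1+\frac v{\cosh(j\tau)}\Big)=\E(1+v)^{\sum_jB_j}.
\]
This function is entire, so the moments determine the limit law. This proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Put $\alpha_n=k/\Lambda$, so that $\eta_S=(1+o(1))\alpha_n$. We claim that
\begin{equation}\label{eq:middle}
x\,\cK_S^0(x,x)\to\frac1{2\pi}\qquad\text{whenever }x=x_n\to0\text{ and }x\alpha_n\to\infty .
\end{equation}
Take $\varrho=x$. Then every $\vartheta\in C_c^\infty(0,\infty)$ is allowed in \eqref{eq:weak}. By \eqref{eq:l1}, the positive measures $s^{-1}\mu[h_x](\dd s)$ have bounded mass. Let $\mathfrak m$ be a weak limit point on $[0,\infty]$, and put
\[
g(w)=\int_{[0,\infty]}\frac s{s-w}\,\mathfrak m(\dd s),\qquad\text{so that}\quad|g(w)|\le\frac{C|w|}{|\Im w|}.
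\]
The function $s\Theta(s)$ is continuous on $[0,\infty]$, with value $\int\vartheta$ at infinity. So \eqref{eq:e} and \eqref{eq:weak} show that $g$ has mean boundary value $e^{-s}$ on $(0,\infty)$. The same holds for the bounded function $g_0(w)=e^{-w}\erfc(\sqrt{-w})$. By \eqref{eq:growth}, the product $(g-g_0)\sqrt{-w}$ is holomorphic on $\C\setminus\{0\}$ and is $O(|w|^{1/2})$ at both $0$ and $\infty$. Hence $g=g_0$.

By Stieltjes inversion, $s\,\mathfrak m(\dd s)$ has density $\pi^{-3/2}e^{-s}\int_0^se^uu^{-1/2}\dd u$ on $(0,\infty)$. Using \eqref{eq:e} again, the left side of \eqref{eq:middle} tends to
\[
\int se^{-s}\,\mathfrak m(\dd s)=\pi^{-3/2}\int_0^\infty e^{-2s}\int_0^s\frac{e^u}{\sqrt u}\,\dd u\,\dd s=\frac1{2\pi}.
\]
This proves the claim.

For any fixed $b>2$, the bound \eqref{eq:Kbound} shows that the ranges $x<b/\alpha_n$ and $x>1/b$ contribute $O(\log b)$ to $\int\cK_S^0(x,x)\,\dd x$. Letting $n\to\infty$ and then $b\to\infty$, we obtain from \eqref{eq:middle} and \eqref{eq:Tbound} that
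\[
\Tr T_S=\frac{1+o(1)}{2\pi}\log\alpha_n,\qquad\Tr T_S^2=O(\log\alpha_n).
\]
Recall that $2\mathfrak e_2(T)=(\Tr T)^2-\Tr T^2$. By Proposition \ref{prop:moments}, the first two conditional moments of $2\pi B/\log\alpha_n$ tend to one. Since $\cR_t=\eps+2B$, this proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}
We first check that, uniformly for $|z_1|,\dots,|z_k|\ge t$,
\begin{equation}\label{eq:D}
D_N(\sqrt nz)\to\prod_{i<j}\Big(1-\frac1{z_iz_j}\Big)^{-1}.
\end{equation}
For even $k$, summing the minors in \eqref{eq:charpoly} gives the known formula (see for example \cite{TZ23})
\[
\Delta(\lambda)\,D_N(\lambda)\prod_{i=1}^k\lambda_i^N=\prod_{j=0}^{m-1}(N+2j)!\ \Pf\Big[(\lambda_j-\lambda_i)\sum_{a=0}^{n-2}\frac{(\lambda_i\lambda_j)^a}{a!}\Big].
\]
For $\lambda=\sqrt nz$, the inner sum divided by its last term tends to $(1-1/(z_iz_j))^{-1}$. We now use Schur's identity \cite{Ste90},
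\[
\Pf\Big[\frac{z_j-z_i}{z_iz_j-1}\Big]=\prod_{i<j}\frac{z_j-z_i}{z_iz_j-1}.
\]
It gives \eqref{eq:D} uniformly on any torus $|z_i|=t_i$ with distinct radii $t_i\in(1,t)$. The maximum principle in the variables $1/z_i$ extends this to $|z_i|\ge t$. For odd $k$, use $k+1$ points with the same $N$ and send the last point to infinity.

Insert \eqref{eq:D} and Stirling's formula into \eqref{eq:signed}, and rescale by $\sqrt n$. On configurations $A=\{z_1,\dots,z_k\}\subset\{|z|>t\}$ with $M$ pairs, the functional $\cE_k$ has density
\begin{equation}\label{eq:density}
(1+o(1))\Big(\frac n{4\pi}\Big)^{k/2}\frac{2^M|\Delta(A)|}{\prod_{i<j}(1-1/(z_iz_j))}\prod_{z\in A}\frac{e^{-nI(|z|)}}{|z|^k}\prod_{z\in A,\ \Im z>0}W(\sqrt n\Im z),
\end{equation}
uniformly in $A$. In particular $\cE_k\le n^Ce^{-knI(t)}$. By \eqref{eq:unsign} and \eqref{eq:error}, integrating \eqref{eq:density} gives probabilities on the event $\cN_t=k$ up to an error $O(n^Ce^{-(k+1)nI(t)})$. The same bound holds for $\P(\cN_t>k)$. So restricting \eqref{eq:density} to $A\subset\{\Re z>t\}$ gives probabilities on $\cN'_t=k$ with the same error. In both changes of variables below, dominated convergence applies because of \eqref{eq:W} and
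\[
I(|z|)-I(t)\ge\tfrac12(1-t^{-2})(|z|^2-t^2).
\]

\emph{The disk.} Suppose that there are $L_+$ positive and $L_-$ negative real points. Write them as $\pm(t+u_i/n)$, and write the pairs as $(t+v_j/n)e^{\pm\ii\theta_j}$. The Jacobian has order $n^{-L-M}$. Each pair contributes $|z-\bar z|\,W(\sqrt n\Im z)$, which is asymptotic to $\sqrt{2/(\pi n)}$ and bounded by it. Two real points of the same sign contribute $|u_i-u_j|/n$. The integral is therefore asymptotic to a positive constant times $e^{-knI(t)}$ times $n$ to the power
\[
\frac k2-L-\frac{3M}2-\binom{L_+}2-\binom{L_-}2 .
\]
This exponent is largest when $|L_+-L_-|\le1$, and then it equals $-(k+\eps+L(L-1))/4$. This proves \eqref{eq:disk}.

The value $L=\eps$ dominates. In that case the limiting density of the angles is proportional to
\[
\prod_{i<j}(1-t^{-2}\zeta_i\zeta_j)^{-1}\prod_{i<j}(\cos\theta_i-\cos\theta_j)^2\prod_j(1\mp\cos\theta_j)^\eps,
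\]
where the $\zeta_i$ are the points $e^{\pm\ii\theta_j}$, together with the real point $\pm1$ if $\eps=1$. By Weyl's integration formula, this is the stated law.

\emph{The half-plane.} Write the real points as $t+u_i/n$ and the pairs as $t+v_j/n\pm\ii y_j/\sqrt n$. The Jacobian is $n^{-L-3M/2}$. Distances between real points have order $n^{-1}$, and all other distances have order $n^{-1/2}$. The total power of $n$ is
\[
\frac k2-L-\frac{3M}2-\frac12\binom k2-\frac12\binom L2=-\frac{k^2+L^2}4 .
\]
After this power and $e^{-knI(t)}$ are removed, the integrand converges to a positive constant times
\[
|\Delta(u)|\,e^{-I'(t)(\sum_iu_i+2\sum_jv_j)}\prod_{i<j}(y_i^2-y_j^2)^2\prod_{j=1}^My_j^{1+2L}\,W(y_j)\,e^{-(1-t^{-2})y_j^2}
\]
on $u_i,v_j,y_j>0$. This proves \eqref{eq:half}. Again $L=\eps$ dominates, which gives \eqref{eq:imag} and the claim on the real parts. \qed

\end{document}
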